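# Adaptive Density-Dependent Group Testing for Arbitrary Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In density-dependent group testing a pool is positive with probability $f(\rho)$, where $\rho$ is the fraction of its items that are defective. Existing bounds treat non-adaptive designs and functions that behave like a power of $\rho$ near zero. We determine the number of adaptive tests needed to recover about $k=n^\theta$ defectives among $n$ items for every nondecreasing $f$, up to a factor $O(\log\log n)$ whose constant does not depend on $f$. The function may be discontinuous and may depend on $n$, and the noise may also grow with the pool size. For fractional power series our bounds give the exact order. In general the answer depends on the whole curve $f$, because known defectives can be added to a pool to move it to a steep part of the curve. Two curves within a constant factor of each other can therefore have polynomially different sample complexities. The main ingredient is a lower bound for all adaptive algorithms, proved by hiding the defectives among random decoys.

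## 1 INTRODUCTION

Group testing (Dorfman, 1943) recovers a set of about $k$ defectives among $n$ items from binary tests on pools. When $k=n^\theta$ and a pool's size does not affect its test, the classical noiseless and noisy models need $\Theta(k\log n)$ tests. Adaptivity changes only the constant (Aldridge et al., 2019; Scarlett, 2019).

Real assays lose sensitivity under dilution (Hwang, 1976). Morjaria, Bulusu, Gandikota and Jaggi (2025) model this by a test function $f(\rho)$ of the defective density. They study non-adaptive designs for the class
$$\mathcal A(\alpha)=\Big\{f:[0,1]\to[0,1]\ :\ f(\rho)=\sum_{i\ge0}a_i\rho^{i\alpha},\ \sum_i|a_i|<\infty,\ a_1>0\Big\}$$
and for functions sandwiched between its members. If $f(0)=0$ and $\alpha<1$, they place the sample complexity between $k(n/k)^\alpha$ and $k(n/k)^\alpha\log n$. If $f(0)>0$ and $\alpha<1/2$, they show that it is $\Theta(k(n/k)^{2\alpha}\log n)$. They also consider $a_0+a_1\ell^\alpha/g^\beta$, for a pool with $\ell$ defectives among $g$ items, and there their bounds can be polynomially far apart.

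Cheng et al. (2023) treat non-adaptive designs for general monotone functions of $\ell$ alone, where non-defectives cause no dilution. Adaptive results cover particular models. Gerbner et al. (2013) solve the worst-case problem for a noiseless density threshold, up to an additive term depending on $k$. Kaspi et al. (2015, 2018) and Chiu and Javidi (2021) search for one target, or a fixed number of targets, under size-dependent noise, and show that adaptivity helps. This leaves a basic question open: given an assay's dilution curve, how many tests does the best procedure need?

**Our Contributions:** We answer this question for every nondecreasing curve, up to a factor $O(\log\log n)$. Theorem 1 gives $O(\log\log n)$ explicit numbers such that, up to constants, the adaptive sample complexity lies between their maximum and their sum. Theorem 2 determines the non-adaptive sample complexity for every such curve up to a factor $O(\log n)$.

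The comparison is simple if logarithms are ignored. Let $C(m)$ be the cost of checking $n/k$ items for a defective when $m$ known defectives may be added to the pools. Then
$$T_{\rm adaptive}\approx C(0)+C(1)+\dots+C(k-1),\qquad T_{\text{non-adaptive}}\approx k\,C(0).$$

Theorems 3–5 give exact orders in concrete cases. Theorem 3 covers $\mathcal A(\alpha)$ and removes the polynomial gap for $a_0+a_1\ell^\alpha/g^\beta$. Theorem 4 gives continuous curves for which adaptivity saves a polynomial factor. Theorem 5 shows that, for $k\ge\sqrt n$, a single jump anywhere in $(0,1)$ restores the undiluted order $k\log n$.

## 2 MODEL DESIGN

### 2.1 MODEL DEFINITIONS

**Definition 1 (Defective Set).** Fix $\theta\in(0,1)$ and put $k=\lceil n^\theta\rceil$, $N=n/k$ and $p=1/N$. Each of the $n$ items belongs to the defective set $\mathcal K$ independently with probability $p$.

**Definition 2 (Test Function).** A pool of $g$ items, $\ell$ of them defective, is positive with probability $F(\ell,g)=f_g(\ell/g)$. Every test uses fresh randomness. Here $f_1=f:[0,1]\to[0,1]$ is nondecreasing with $f(0)<f(1)$, and
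$$f_{g+1}=c_g+c'_gf_g,\qquad c_g,c'_g\ge0,\quad c_g+c'_g\le1 .$$
Thus larger pools may pass through additional binary noise. The *density-dependent* model is the case $f_g=f$ for all $g$. The function $F$ is known and may depend on $n$.

**Definition 3 (Sample Complexity).** An adaptive algorithm chooses each pool using earlier outcomes and its own randomness, and may reuse items. We write $T_{\rm ad}$ for the least $T$ such that some adaptive algorithm making at most $T$ tests outputs $\hat{\mathcal K}=\mathcal K$ with probability at least $1-\varepsilon$. We define $T_{\rm na}$ in the same way for pools fixed in advance.

**Definition 4 (Separation).** For laws $P,Q$ on a finite set, let $h(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $d(P\|Q)=\sum P\ln(P/Q)$. A number $a\in[0,1]$ stands for $\mathrm{Bern}(a)$. For $a\le b$ and a *depth* $x\ge1$, put
$$s_x(a,b)=\min\{h(a,b),\ d(a\|b)/x\}.$$

**Definition 5 (Throughput and Screening Cost).** For real $v\ge1$ and $m\ge0$, put
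$$R_x(v,m)=\max_{1\le u\le v,\ 0\le j\le m}u\cdot s_x\big(F(j,u+j),\,F(j+1,u+j)\big),\qquad C_x(v,m)=\frac{v}{R_x(v,m)},$$
where $u$ and $j$ are integers.

**Definition 6 (Scale Costs).** Let $\mathcal S$ be the list of the following numbers, where $x$ runs over $1,2,4,8,\dots$:
$$\Psi^{\rm find}_x=x\sum_{m=0}^{k-1}C_1(2^{-x}N,m)\quad(x\le\log N),\qquad\quad \Psi^{\rm sweep}_x=\frac{n}{R_x(2^xN,k)}\quad(x\le\log k).$$
The list has at most $2\log\log n+2$ entries.

### 2.2 MODEL OVERVIEW

We call a set of items a *box*. A box is *dirty* if it contains a defective and *clean* otherwise. A *spike* is a known defective added to a pool.

Take a pool of $u$ unknown items and $j$ spikes. About $1/s_x$ repetitions of its test suffice to check the unknown items with miss probability $e^{-x}$. So $R_x$ counts items checked per test, and $C_x(v,m)$ is the cost of checking $v$ items with $m$ spikes available. The cost $\Psi^{\rm find}_x$ accounts for confining the defectives to boxes of size $2^{-x}N$. The cost $\Psi_x^{\rm sweep}$ accounts for reducing the fraction of missed defectives to $2^{-x}$.

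Throughout, $\log$ has base two and $n$ is large in terms of $\theta$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\theta$, except in Section 5.2 and Appendix E.

## 3 ALGORITHM DEFINITIONS

A *trial at depth $x$* repeats one pool's test $O(1/s_x)$ times and answers *clear* or *alarm*. Lemma 6 constructs it.

### 3.1 SCREENING AND SEARCHING

**Algorithm 1 (Screen).** The input is a box $B$, a set of $m$ spikes outside $B$, and a depth $x$.

1. Choose $(u,j)$ attaining $R_x(|B|,m)$. Cover $B$ by $\lceil|B|/u\rceil$ subsets of size $u$, and add $j$ spikes to each.
2. Take these pools in turn. Run trials on each until its clears outnumber its alarms.
3. Answer *clear* if all pools finish within $40\lceil|B|/u\rceil$ trials in total. Otherwise stop and answer *alarm*.

**Algorithm 2 (Search).** The input is a box $B$ and a set of spikes. Form a tree with root $B$ at level $0$ by repeated halving, where a singleton has itself as its only child. Start at the root, and for $t=1,\dots,8\lceil\log n\rceil$ do the following.

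1. Screen the children of the current node at depth $1$.
2. Move to a child that raised an alarm. If none did, move to the parent.
3. Abort if this move is impossible or the new level is below $t/2$.

If the walk is never aborted it ends at a singleton, whose item is returned.

### 3.2 RECOVERY

**Algorithm 3 (Bootstrap + Sweep).** Start with $\hat{\mathcal K}=\emptyset$, and always use the current $\hat{\mathcal K}$ as the set of spikes.

**Bootstrap:** While $|\hat{\mathcal K}|<k/4$, search a uniformly random box of $\lfloor N\rfloor$ items outside $\hat{\mathcal K}$. Add any returned item to $\hat{\mathcal K}$.

**Sweep:** For $x=1,2,4,\ldots\le\log k$, split the items outside $\hat{\mathcal K}$ at random into boxes of size $\lfloor2^xN\rfloor$, one of which may be smaller. On each box repeat the following *cycle* until the box is cleared or empty: screen it at depth $x$, and after an alarm search it and move any returned item to $\hat{\mathcal K}$.

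## 4 OVERVIEW OF TECHNIQUES

| Test function | Regime | $T_{\rm ad}$ |
|---|---|---|
| Arbitrary [Theorem 1] | all | between $\max\mathcal S$ and $\sum\mathcal S$, up to constants |
| $\mathcal A(\alpha)$, or $a_0+a_1\ell^\alpha/g^\beta$ [Theorem 3] | $\gamma<1$ | $\Theta(k(n/k)^\gamma)$ |
| | $\gamma\ge1$, $f(1)<1$ | $\Theta(n\log n)$ |
| | $\gamma\ge1$, $f(1)=1$ | $\Theta(n)$ |
| $a_0+a_1(\rho-\tau)_+^\alpha$ [Theorem 4] | $\gamma<1$ | $\Theta(k(n/k)^\gamma+n(\tau/k)^{1-\gamma}\log n)$ |
| A jump in $(0,1)$ [Theorem 5] | $\theta\ge1/2$ | $\Theta(k\log n)$ |

Table 1: Adaptive sample complexity for fixed $\varepsilon$. The exponent $\gamma$ is defined in each theorem.

▶ **Lower bounds:** Adaptive pools can have any density, and the posterior can be strongly correlated. We avoid describing that posterior.

- We mark each non-defective as a *decoy* with probability $q$. An observer sees the union of the defectives and the decoys. The algorithm does not, so the number of decoys in any pool is binomial, however the pool was chosen. The observer can thus predict each outcome, with a loss controlled by $R_x(1/q,\cdot)$.
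- The loss also depends on the pool's *load*, its effective number of spikes. The expected load is bounded by the loss accumulated so far. Integrating the resulting recursion gives the sum over $m$.
- Where $F$ is very close to $1$, prediction alone would lose a logarithm. There we disclose some items to the observer and charge for the decoys among them.

Hiding a set inside a random superset also underlies the planted proof of the spread lemma (Mossel et al., 2022).

▶ **Upper bounds:** The components are adapted from earlier work. Damaschke (2006) reuses known defectives in threshold testing. Noisy OR computation at linear cost and the backtracking tree walk are due to Feige et al. (1994). We arrange them so that each scale costs no more than its lower bound.

▶ **Arbitrary test functions:** Lemma 2 replaces all smoothness assumptions. It shows that a change of several defectives in a large pool is no more visible than a change of one defective in a suitable smaller pool.

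## 5 MAIN RESULTS

### 5.1 GENERAL TEST FUNCTIONS

**Theorem 1.** *Let $F$ be any test function and $1/n\le\varepsilon\le1/2$.*

1a **Lower bound:** $T_{\rm ad}\gtrsim\max\mathcal S$.

1b **Upper bound:** $T_{\rm ad}\lesssim\log(1/\varepsilon)\sum\mathcal S$, *by an algorithm that runs in time polynomial in $n$ and the number of tests, given the values of $F$.*

*In particular, for fixed $\varepsilon$, the number $\max\mathcal S$ determines $T_{\rm ad}$ up to a factor $O(\log\log n)$, uniformly in $F$.*

**Theorem 2.** *Let $F$ be any test function and $1/n\le\varepsilon\le1/2$.*

2a **Lower bound:** $T_{\rm na}\gtrsim k\,C_1(N,0)$.

2b **Upper bound:** $T_{\rm na}\lesssim k\,C_1(N,0)\log n$.

Put $\Psi=\sum_{m<k}C_1(N,m)$. Lemmas 1 and 3 give $\Psi_1^{\rm find}\asymp\Psi$ and $\Psi_x^{\rm find},\Psi_x^{\rm sweep}\lesssim x\Psi$. Hence, for fixed $\varepsilon$, $T_{\rm ad}$ is within a factor $O(\log n)$ of $\Psi$. This is the comparison stated in the introduction.

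We do not remove the factor $\log\log n$ for general $F$. It does not appear in the next three theorems.

### 5.2 PARTICULAR TEST FUNCTIONS

Here $\varepsilon\in(0,1/2]$ is fixed. Constants may depend on $\varepsilon$ and on the fixed function or parameters.

**Theorem 3.** *Fix a nondecreasing $f\in\mathcal A(\alpha)$ and $\beta\ge\alpha$, and let $F(\ell,g)=a_0+g^{\alpha-\beta}(f(\ell/g)-a_0)$. Put $\gamma=\beta$ if $a_0=0$, and $\gamma=2\beta$ otherwise. Then*
$$T_{\rm ad}\asymp\begin{cases}k(n/k)^\gamma,&\gamma<1,\\ n\log n,&\gamma\ge1,\ f(1)<1,\\ n,&\gamma\ge1,\ f(1)=1.\end{cases}$$

The case $\beta=\alpha$ is the class $\mathcal A(\alpha)$. When $a_0>0$ and $\alpha<1/2$, comparison with Theorem 4 of Morjaria et al. (2025) shows that adaptivity saves a factor $\Theta(\log n)$.

The case $f=a_0+a_1\rho^\alpha$ is $F=a_0+a_1\ell^\alpha/g^\beta$. Theorems 7 and 8 of that paper give $T_{\rm na}=O(k(n/k)^{\min(\gamma,1)}\log n)$, but their lower bounds have $\alpha$ in place of $\beta$. Since $T_{\rm na}\ge T_{\rm ad}$, Theorem 3 shows that $\beta$ gives the correct exponent.

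**Theorem 4.** *Fix $a_0\ge0$ and $a_1,\alpha>0$ with $a_0+a_1<1$. Put $\gamma=\alpha$ if $a_0=0$, and $\gamma=2\alpha$ otherwise, and suppose $\gamma<1$. In the density-dependent model with $f(\rho)=a_0+a_1(\rho-\tau)_+^\alpha$, uniformly in $\tau\in(0,1/2]$,*
$$T_{\rm ad}\asymp k(n/k)^\gamma+n(\tau/k)^{1-\gamma}\log n,\qquad T_{\rm na}\gtrsim k(n/k)^\gamma+n\tau^{1-\gamma}.$$

**Theorem 5.** *In the density-dependent model, fix any nondecreasing $f$ with a discontinuity in $(0,1)$. Then $T_{\rm ad}\lesssim(k+n/k)\log n$. If $\theta\ge1/2$, then $T_{\rm ad}\asymp k\log n$.*

For example, let $\alpha<1$ and $\theta\ge1/2$. The staircase $2^{\alpha\lfloor\log\rho\rfloor}$ is within a factor two of $\rho^\alpha$. Yet the staircase needs $\Theta(k\log n)$ adaptive tests, while $\rho^\alpha$ needs $\Theta(k(n/k)^\alpha)$.

## A APPENDIX TABLE OF CONTENTS

- Section B collects properties of $s_x$ and $R_x$.
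- Section C proves Theorems 1a and 2a.
- Section D proves Theorems 1b and 2b.
- Section E proves Theorems 3–5.

## B PREREQUISITES

We use the standard facts that $\sqrt h$ is a metric, that $h$ is convex in each argument, and that $h\le d$ and $h(P,Q)\le\sum|P-Q|$. We also use
$$\xi-1+e^{-\xi}\ge\frac{\xi^2}{2+\xi_+}\qquad(\xi\in\mathbb R).\tag{1}$$

**Lemma 1.** *Let $a\le b$ and $x\ge1$.*

*(i) We have $h/x\le s_x\le h=s_1$. Moreover, $s_x(a,b)$ does not increase if $[a,b]$ is shrunk, or if both arguments are mapped by $y\mapsto c+c'y$ with $c,c'\ge0$ and $c+c'\le1$.*

*(ii) If $P\le VQ$ pointwise, then $d(P\|Q)\lesssim(1+\ln V)\,h(P,Q)$.*

*(iii) If $Q\ge P'/2$ pointwise, then $d(P\|Q)\lesssim h(P,Q)+d(P\|P')$.*

*(iv) If $1-b<e^{-x}(1-a)$, then $s_x(a,b)\ge(1-a)/7$. Otherwise $d(a\|b)\lesssim x\,s_x(a,b)$.*

*Proof.* Part (i) follows from $h\le d$, monotonicity of the two divergences, and data processing.

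Write $d(P\|Q)=\sum Q\,\psi(P/Q)$ with $\psi(r)=r\ln r-r+1\ge0$. Part (ii) is well known (see Birgé and Massart, 1998). It follows from $\psi(r)\lesssim(1+(\ln r)_+)(\sqrt r-1)^2$.

For (iii), the same inequality handles the terms with $P\le4Q$. Every other term has $r=P/P'>2$, and is at most $P\ln(2r)\lesssim P(\ln r-1+1/r)=P'\psi(r)$.

In the first case of (iv), keep only the terms for the negative outcome. This gives $h\ge(1-e^{-1/2})^2(1-a)\ge(1-a)/7$ and, by (1), $d\ge(1-a)x/3$. In the second case, (ii) gives $d\lesssim xh$, so $d\lesssim\min\{xh,d\}=xs_x$. □

**Lemma 2 (Covering).** *Let $0\le\ell<\ell+i\le g$, $u=g-\ell$ and $1\le v\le u/i$. Then*
$$s_x\big(F(\ell,g),F(\ell+i,g)\big)\le\frac8v\,R_x\!\left(v,\frac{v\ell}{u}\right).$$

*Proof.* By Lemma 1(i), the left side is at most $s_x(f(0),f(1))=R_x(1,0)$. This settles the case $v<8$.

Otherwise put $\rho=\ell/g$, $\sigma=1-\rho$ and $G=\lfloor v/(4\sigma)\rfloor$, so that $G\sigma\ge v/8\ge1$. We claim that for some integer $g'\in[G,2G]$ the fractional part of $g'\rho$ is at most $1/2$.

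Suppose instead that all these fractional parts lie in $(1/2,1)$. Consecutive ones differ by $+\rho$ or $-\sigma$, and at most one of $\rho,\sigma$ is below $1/2$. So all $G$ steps are equal, and the total displacement has size $G\rho$ or $G\sigma$. But $G\rho$ is at least its fractional part, which exceeds $1/2$, and $G\sigma\ge1$. Either is a contradiction.

Take such a $g'$, and put $j=\lfloor g'\rho\rfloor$ and $u'=g'-j=\lceil g'\sigma\rceil$. Since $G\le g'\le v/(2\sigma)$, we have
$$v/8\le u'\le v,\qquad j\le v\ell/u,\qquad g'\le g/(2i).$$
Also $j/g'\le\ell/g$ and $(j+1)/g'\ge\rho+1/(2g')\ge(\ell+i)/g$. As $g'\le g$, Lemma 1(i) bounds the left side by $s_x(F(j,g'),F(j+1,g'))$. This is at most $R_x(v,v\ell/u)/u'$. □

**Lemma 3 (Scaling).** *The throughput $R_x(v,m)$ is nondecreasing in $v$ and $m$, and $R_x(\lambda v,\lambda m)\le8\lambda R_x(v,m)$ for $\lambda\ge1$. Consequently:*

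*(i) $C_x(v,m)\le8C_x(v',m)$ for $v\le v'$.*

*(ii) Changing $v$ or $m+1$ by a bounded factor changes $R_x$ and $C_x$ by a bounded factor.*

*(iii) If $M\ge0$ is random and $\mathbb EM\le m$, then $\mathbb E R_x(v,M)\lesssim R_x(v,m)$.*

*Proof.* Monotonicity is immediate. Let $(u,j)$ attain $R_x(\lambda v,\lambda m)$. If $u<\lambda$, this value is at most $\lambda R_x(1,0)$. Otherwise apply Lemma 2 with $\ell=j$, $i=1$ and $u/\lambda$ in place of $v$. This proves the scaling inequality, and (i) follows.

Since $R_x(v,m)=R_x(v,\lfloor m\rfloor+\frac12)$, the scaling inequality also gives $R_x(v,m')\lesssim(1+\frac{m'}{m+1})R_x(v,m)$ for all $m'$. Parts (ii) and (iii) follow. □

## C ANALYSIS OF LOWER BOUNDS

### C.1 THE DECOY EXPERIMENT

Fix $q\in(0,1/2]$ and $x\ge1$. Place each non-defective in the decoy set $\mathcal W$ independently with probability $q$. The members of $\mathcal Z=\mathcal K\cup\mathcal W$ are the *suspects*.

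Consider a pool of size $g$ with $\ell$ defectives, $u=g-\ell$ non-defectives, $D$ decoys and $z=\ell+D$ suspects. Its *load* is
$$M=\frac{\ell}{\max\{1,uq\}}.$$
Write $F_i=F(i,g)$, with $F_i=F_0$ for $i<0$. Call the pool *critical* if
$$z\ge1,\qquad(g-z+1)q\le1,\qquad1-F_z<e^{-x}(1-F_{z-1}).$$

Generate the outcome as $Y=\mathbb 1\{U\le F_\ell\}$, with $U$ uniform on $[0,1]$. The *report* is $*$ if the pool is critical and $U>F_{z-1}$. Otherwise the report is $Y$. Let $\delta$ be the probability of $*$. Thus $\delta=1-F_{z-1}$ for a critical pool and $\delta=0$ otherwise.

For given $(g,z)$, let $P_i$ be the law of the report with $F_{z-i}$ in place of $F_\ell$. The true law is $P_D$. As $i$ grows, $P_i(1)$ is nonincreasing, $P_i(0)$ is nondecreasing and $P_i(*)$ is constant.

Toss a coin with heads probability $q$, and let $I$ count the heads before the $(g-z+1)$-th tail. The observer's prediction is
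$$Q=\tfrac12P_0+\tfrac12\,\mathbb E_I P_I .$$
It depends only on $(g,z)$.

### C.2 THE LOSS FROM ONE TEST

**Lemma 4.** *Fix $g$ and $\ell$, and let $D\sim\mathrm{Bin}(u,q)$. Then*
$$\mathbb E\big[d(P_D\|Q)+x\delta D\big]\lesssim xq\,R_x(1/q,M).$$

*Proof.* Put $r=qR_x(1/q,M)$ and $\Lambda=(u+1)q$.

*Step 1: increments of $F$.* We show that for every integer $\ell'\le g$,
$$s_x\big(F_{\min(\ell,\ell')},F_{\max(\ell,\ell')}\big)\le16r\,\big(1+|\ell-\ell'|/\Lambda\big).\tag{2}$$
We may assume $\ell'\ge0$ and $i=|\ell-\ell'|\ge1$. Put $\ell_0=\min(\ell,\ell')$ and $u_0=g-\ell_0$. Then $u_0\ge\max(u,i)\ge(u+1)/2$. Apply Lemma 2 at $\ell_0$ with $v=\min\{1/q,u_0/i\}$. Since $v\ell_0/u_0\le M$ and $1/v\le q(1+2i/\Lambda)$, we obtain (2).

*Step 2: Hellinger distance.* We show that
$$h(P_D,P_i)\lesssim xr\,\big(1+(D+i)/\Lambda\big).$$
For a non-critical pool this follows from (2) and $h\le xs_x$. For a critical pool we may assume $j=\max(D,i)\ge1$. Lemma 1(iv) applies to $(F_{z-j},F_z)$, so
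$$h(P_D,P_i)\le2(1-F_{z-j})\le14\,h(F_{z-j},F_z)\le28\,\big(h(F_{z-j},F_\ell)+h(F_\ell,F_z)\big).$$
Both $z-j$ and $z$ are within $D+i$ of $\ell$, so (2) again gives the bound.

Now $\mathbb E_II=(g-z+1)q/(1-q)\le2\Lambda$. By convexity,
$$h(P_D,Q)\lesssim xr\,(1+D/\Lambda).\tag{3}$$

*Step 3: relative entropy when $D\ne1$.* For a given $D$, the event $I\ge D$ says that the first $(g-z)+D=u$ tosses contain at least $D$ heads. Its probability is $\omega(D)$, where $\omega(j)=\Pr(\mathrm{Bin}(u,q)\ge j)$. The monotonicity of the $P_i$ gives
$$Q(1)\ge\tfrac12P_D(1),\qquad Q(*)=P_D(*),\qquad Q(0)\ge\tfrac12\omega(D)P_D(0).$$
With $\zeta=\ln(1/\omega(D))$, Lemma 1(ii) and (3) therefore give
$$d(P_D\|Q)\lesssim xr\,(1+\zeta)(1+D/\Lambda).\tag{4}$$
Since $\omega$ is the tail function of $D$ itself, $\Pr(\zeta>y)\le e^{-y}$, and so $\mathbb E(1+\zeta)^2\le5$. Also $\mathbb E[D^2;D\ge2]\le2\,\mathbb E[D(D-1)]\le2\Lambda^2$. By Cauchy–Schwarz, $\mathbb E[d(P_D\|Q);D\ne1]\lesssim xr$.

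*Step 4: relative entropy when $D=1$.* This event has probability at most $\min(1,\Lambda)$. It therefore suffices to show $d(P_1\|Q)\lesssim xr(1+1/\Lambda)$. Note that now $z=\ell+1$ and $g-z+1=u$.

- If $uq>1$, then $\omega(1)\ge1-1/e$, and (4) suffices.
- If the pool is critical, then $P_1=P_0\le2Q$, and Lemma 1(ii) with (3) suffices.
- Otherwise $1-F_{\ell+1}\ge e^{-x}(1-F_\ell)$. Lemma 1(iv) and (2) give $d(P_1\|P_0)\lesssim xr(1+1/\Lambda)$. Now apply Lemma 1(iii) and (3).

*Step 5: the term $x\delta D$.* If the pool is critical and $D\ge1$, then Lemma 1(iv) and (2) give
$$\delta\le1-F_\ell\le7s_x(F_\ell,F_z)\lesssim r(1+D/\Lambda).$$
It remains to show $\mathbb E[D(1+D/\Lambda);\text{critical}]\lesssim1$. If $\Lambda\le4$, this expectation is at most $2\Lambda+1\le9$.

If $\Lambda>4$, criticality forces $(u+1-D)q\le1<\Lambda/4$, and hence $D>3u/4$. By Hoeffding's inequality this has probability at most $e^{-u/8}$. The expectation is then at most $u(1+u)e^{-u/8}\lesssim1$. □

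### C.3 CHANGE OF MEASURE

Since $\mathcal K$ is random, we may fix the algorithm's own randomness. So take a deterministic algorithm, defined on all outcome sequences, that makes $T$ tests and succeeds with probability at least $1/2$. It sees only the outcomes. A subscript $t$ refers to its $t$-th pool.

Whenever a report is $*$, we *disclose* to the observer which suspects in that pool are defective. Let $H_t$ consist of $\mathcal Z$ and the reports, outcomes and disclosures of the first $t$ tests. Let $V_t$ be the number of distinct decoys disclosed by then.

Let $\mathbb P$ be the law of this experiment, with expectation $\mathbb E$. Define a second law $\mathbb Q$ that differs in one respect: each report is drawn from $Q$ instead of $P_D$. A report of $0$ or $1$ is passed to the algorithm as the outcome. After a report of $*$, the outcome is drawn from its true conditional law given $*$ and $(g,z,\ell)$.

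Let $J_t$ be the $\mathbb P$-expectation of the sum of $d(P_D\|Q)+x\delta D$ over the first $t$ tests. Put $\pi=p/(p+(1-p)q)$.

**Lemma 5.**

*(i) Under $\mathbb Q$, given $H_t$, the undisclosed suspects are defective independently with probability $\pi$.*

*(ii) If $\Phi$ is a function of $(\mathcal K,H_t)$ with $\mathbb E_{\mathbb Q}e^\Phi\le2$, then $\mathbb E\Phi+x\,\mathbb EV_t\le J_t+1$.*

*(iii) $J_t-J_{t-1}\lesssim xq\,R_x(1/q,\mathbb EM_t)$.*

*Proof.* (i) This holds for $t=0$ by Bayes' rule. Under $\mathbb Q$, the next pool and the law of its report depend only on $H_{t-1}$. A disclosure reads the statuses of a set determined by $H_{t-1}$. The outcome is then drawn using only information the observer has. So the property is preserved.

(ii) By the chain rule, the relative entropy between the two laws of $(\mathcal K,H_t)$ is the expected sum of the terms $d(P_D\|Q)$. The Donsker–Varadhan inequality bounds $\mathbb E\Phi$ by this relative entropy plus $\ln\mathbb E_{\mathbb Q}e^\Phi$. Finally, $\mathbb EV_t$ is at most the expected sum of the terms $\delta D$.

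(iii) Under $\mathbb P$, the pools and outcomes are independent of $\mathcal W$ given $\mathcal K$. So $D_t\sim\mathrm{Bin}(u_t,q)$ given $\mathcal K$ and the $t$-th pool. Apply Lemmas 4 and 3(iii). □

### C.4 THEOREM 1 LOWER BOUND

**The costs $\Psi^{\rm find}$.** Let $2\le y\le\log N-1$. Run the decoy experiment at depth $1$ with $q=2^yp$. Then $\pi\le2^{-y}$, so $L=\ln\frac1{2\pi}\ge y/3$. Regard the output $\hat{\mathcal K}$ as an untested pool with index $T+1$.

Give each defective the weight $e^L\ge1$ and each decoy the weight $1/2$. By Lemma 5(i), an undisclosed suspect has mean weight $\frac12+\frac{1-\pi}2\le1$ under $\mathbb Q$. The product of the disclosed weights is therefore a $\mathbb Q$-supermartingale. Its mean stays at most $1$ if, after $t-1$ tests, we also disclose all suspects in pool $t$. Hence, for $1\le t\le T+1$,
$$\mathbb E_{\mathbb Q}\exp(L\ell_t-D_t-V_{t-1})\le1 .$$
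Thus Lemma 5(ii) applies at time $t-1$ to $\Phi=(L\ell_t-D_t-V_{t-1})_+$. We have
$$LM_t\le\Phi+V_{t-1}+\frac{D_t}{\max\{1,u_tq\}},$$
and the last term has $\mathbb P$-mean at most $1$. With $\mu_t=(J_t+2)/L$, we conclude that
$$\mathbb EM_t\le\mu_{t-1}\qquad(1\le t\le T+1).\tag{5}$$

When $\hat{\mathcal K}=\mathcal K$, the load of the output is $|\mathcal K|$. With probability at least $1/4$, the output is correct and $|\mathcal K|\ge k/2$. So (5) gives
$$\mu_T\ge k/8,\qquad\text{while}\qquad\mu_0\le3.\tag{6}$$
By (5) and Lemma 5(iii),
$$0\le\mu_t-\mu_{t-1}\lesssim\frac1{L\,C_1(1/q,\mu_{t-1})}.$$
Since $C_1(1/q,m)$ is nonincreasing in $m$, this gives $L\int_{\mu_{t-1}}^{\mu_t}C_1(1/q,m)\,dm\lesssim1$. Summing over $t$,
$$T\gtrsim y\int_3^{k/8}C_1(2^{-y}N,m)\,dm\gtrsim y\sum_{m=0}^{k-1}C_1(2^{-y}N,m).$$
The last step substitutes $m=3+m'/16$ for $0\le m'\le k$ and uses Lemma 3.

Every $x\in[1,\log N]$ is within $1$ of an admissible $y$. By Lemma 3(ii), $T\gtrsim\Psi^{\rm find}_x$.

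**The costs $\Psi^{\rm sweep}$.** Let $1\le x\le\log k$. Run the experiment at depth $x$ with $q=2^{-x}p$, so that $1-\pi\le2^{-x}$.

Let $\hat V$ be the number of undisclosed suspects outside $\hat{\mathcal K}$. It is a function of $H_T$. By Lemma 5(i), $\mathbb Q(\hat{\mathcal K}=\mathcal K\mid H_T)\le2^{-x\hat V}$. So Lemma 5(ii) applies to $\Phi=\mathbb 1\{\hat{\mathcal K}=\mathcal K\}\,x\hat V\ln2$.

When the output is correct, $|\mathcal W|=\hat V+V_T$. Under $\mathbb P$, the set $\mathcal W$ is independent of the output given $\mathcal K$. Therefore
$$J_T+1\ge x\ln2\cdot\mathbb E\big[|\mathcal W|;\hat{\mathcal K}=\mathcal K\big]\ge x\ln 2\cdot q\,(n/2-k).$$
The quantity $xqn=xk2^{-x}$ is at least $\min\{k/2,\log k\}$, which is large. Hence $J_T\gtrsim xqn$.

On the other hand $\mathbb EM_t\le\mathbb E|\mathcal K|=k$, so Lemma 5(iii) gives $J_T\lesssim Txq\,R_x(2^xN,k)$. Thus $T\gtrsim\Psi_x^{\rm sweep}$. □

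### C.5 THEOREM 2 LOWER BOUND

Take $y=2$ in the first argument of Section C.4, so that $q=4p$. A fixed pool has $\ell\sim\mathrm{Bin}(g,p)$. The identity $\binom g\ell\frac{\ell}{g-\ell+1}=\binom g{\ell-1}$ gives $\mathbb E\frac{\ell}{u+1}\le\frac p{1-p}$. Since $M\le2\ell/((u+1)q)$, we get $\mathbb EM_t\le1$ for $t\le T$.

Lemmas 5(iii) and 3(ii) now give $J_T\lesssim T/C_1(N,0)$. By (6), $J_T\gtrsim k$. □

## D ANALYSIS OF UPPER BOUNDS

### D.1 THE SUBROUTINES

**Lemma 6 (Trial).** *Let $a<b$ and $x\ge1$. There is a rule that uses a fixed number $O(1/s_x(a,b))$ of independent $\mathrm{Bern}(c)$ samples and has the following properties. If $c=a$, it answers alarm with probability at most $1/10$. If $c\ge b$, it answers clear with probability at most $4e^{-10x}$.*

*Proof.* Put $y=10x$. Suppose first that $1-b<e^{-y}(1-a)$. Take $\lceil3/(1-a)\rceil$ samples and answer clear if any is negative. The two error probabilities are at most $e^{-3}$ and $4e^{-y}$. The sample size is as claimed because $s_x\le2(1-a)$.

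Otherwise, the log-likelihood ratio $\xi$ of one sample, for $a$ against $b$, is at most $y$. We have $\mathbb E_a\xi=d:=d(a\|b)$ and $\mathbb E_ae^{-\xi}\le1$, so (1) gives $\mathbb E_a\xi^2\le3yd$. Take $\lceil40y/d\rceil$ samples and answer clear if the sum of their log-likelihood ratios is at least $y$.

Under $a$, Chebyshev's inequality bounds the error by $120/39^2<1/10$. Under $b$, Markov's inequality for the likelihood ratio bounds it by $e^{-y}$. Increasing $c$ only makes a clear less likely. □

In the next two lemmas all spikes are truly defective.

**Lemma 7 (Screen).** *If $|B|\le v$, Algorithm 1 uses $O(C_x(v,m))$ tests. It answers alarm on a clean box with probability at most $1/32$. It answers clear on a dirty box with probability at most $e^{-7x}$.*

*Proof.* Use Lemma 6 with $a=F(j,u+j)$ and $b=F(j+1,u+j)$. The cost is $O(C_x(|B|,m))$, which is $O(C_x(v,m))$ by Lemma 3(i).

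On each pool, the number of clears minus the number of alarms is a random walk. If $B$ is clean, each walk reaches $+1$ in expected time at most $5/4$, and Markov's inequality gives the first error bound. If $B$ is dirty, some walk steps up with probability at most $4e^{-10x}$. That walk ever reaches $+1$ with probability at most $8e^{-10x}\le e^{-7x}$. □

Put $\lambda=\lceil\log n\rceil$ and
$$\Gamma(v,m)=\sum_{i=0}^{4\lambda}C_1\big(\max\{1,2^{-i}v\},m\big).$$

**Lemma 8 (Search).** *If $|B|\le v$, Algorithm 2 uses $O(\Gamma(v,m))$ tests and returns a non-defective with probability at most $n^{-3}$. If $B$ is dirty, it returns a defective with probability at least $1/3$. If $B$ is clean, its expected cost is $O(C_1(v,m))$.*

*Proof.* Step $t$ starts at level at least $(t-1)/2$. Lemmas 7 and 3 then give the cost bound.

Call a step *faulty* if one of its screens errs. Given the past, this has probability at most $1/15$. Every move down to a clean node is faulty.

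Nodes at level $\lambda$ or deeper are singletons, and a completed walk ends at level at least $4\lambda$. Returning a non-defective therefore needs $3\lambda$ faulty steps. This has probability at most $2^{8\lambda}15^{-3\lambda}\le n^{-3}$.

If $B$ is clean, surviving $t$ steps needs at least $3t/4$ faulty ones. This has probability at most $2^t15^{-3t/4}\le2^{-t}$, which gives the expected cost.

Let $B$ be dirty. Define the *progress* of a node as its level minus twice the number of clean nodes on its path from the root. A non-faulty step raises the progress by one, and a faulty step lowers it by at most one. So the walk is not aborted as long as the number $X_t$ of faulty steps stays at most $t/4$.

The process $2^{4X_t-t}$ is a nonnegative supermartingale starting at $1$. It reaches $2$ with probability at most $1/2$. Hence a defective is returned with probability at least $1/2-n^{-3}\ge1/3$. □

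### D.2 THEOREM 1 UPPER BOUND

Fix $\mathcal K$ with $k/2\le|\mathcal K|\le2k$. We first analyse an idealised run of Algorithm 3, in which a search that would return a non-defective returns nothing.

**Bootstrap.** While $m=|\hat{\mathcal K}|<k/4$, the random box is dirty with probability at least $1-e^{-1/8}$. So each value of $m$ takes $O(1)$ searches in expectation, and the expected cost is $O(\sum_{m<k}\Gamma(N,m))$.

Group the terms of $\Gamma(N,m)$ into the ranges $x\le i<2x$, for $x=1,2,4,\ldots\le\log N$. Put $i=0$ in the first group and all remaining terms in the last. The last $x$ is $\gtrsim\log n$, so every group has $O(x)$ terms. By Lemma 3,
$$\sum_{m<k}\Gamma(N,m)\lesssim\sum_x\Psi_x^{\rm find}.\tag{7}$$

**Correctness of the sweep.** Put $r_x=8k4^{-x}$. Call round $x$ *good* if at most $r_x$ defectives are unfound at its start. Round $1$ is good.

Consider a good round. A cycle on a dirty box wrongly clears it with probability at most $e^{-7x}$, and removes a defective with probability at least $1/4$. So, for each $i\ge1$, the box is abandoned with exactly $i$ defectives with probability at most $4e^{-7x}$. A box that starts with $\ell$ defectives therefore keeps at most $4e^{-7x}\ell^2$ of them in expectation.

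Two given items share a box with probability at most $2^{x+1}/k$. Summing over boxes,
$$\mathbb E\sum\ell^2\le r_x+r_x^2\,2^{x+1}/k\le9r_x .$$
By Markov's inequality, more than $r_{2x}=4^{-x}r_x$ defectives remain with probability at most $36(4e^{-7})^x$. These probabilities sum to less than $1/7$. The last round has $x>\frac12\log k$, so $r_{2x}<1$. Hence, with probability at least $6/7$, all rounds are good and every defective is found.

**Cost of the sweep.** A good round has $O(k2^{-x})$ boxes and at least $k/4$ spikes. In expectation it has $O(k2^{-x})$ cycles on clean boxes and $O(r_x)$ cycles on dirty ones. Since $C_1\le C_x$, a cycle on a clean box has expected cost $O(C_x(2^xN,k))$. A cycle on a dirty box costs at most a constant times
$$C_x(2^xN,k)+\Gamma(2^xN,k)\lesssim x\,C_x(2^xN,k)+\Gamma(N,k).$$
We have $xr_x\lesssim k2^{-x}$ and $k2^{-x}C_x(2^xN,k)=\Psi_x^{\rm sweep}$. So the round has expected cost
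$$O\big(\Psi_x^{\rm sweep}+4^{-x}k\,\Gamma(N,k)\big).$$
Also $k\,\Gamma(N,k)\le\sum_{m<k}\Gamma(N,m)$. By (7), the idealised run, stopped before any round that is not good, has expected cost $O(\sum\mathcal S)$.

**Conclusion.** That stopped run makes $O(k)$ searches in expectation. So the real run departs from it with probability $O(kn^{-3})$. Halt the real run if it would exceed seven times the bound on the expected cost. It then outputs $\mathcal K$ with probability at least $1-\frac17-\frac17-o(1)\ge\frac23$.

Repeat this $O(\log(1/\varepsilon))$ times and take the most frequent output. The error is then at most $\varepsilon/2$. Finally, $\Pr(|\mathcal K|\notin[k/2,2k])\le2e^{-k/8}\le\varepsilon/2$. □

### D.3 THEOREM 2 UPPER BOUND

Let $u$ attain $R_1(N/20,0)$. Fix a cover of $n$ positions by $\lceil n/u\rceil$ pools of size $u$, and assign each position to one pool containing it. In each round, place the items in the positions uniformly at random. Run one trial at depth $1$ on every pool, and give each item the verdict of its assigned pool. A round is non-adaptive and costs $O(n/R_1(N/20,0))=O(kC_1(N,0))$ tests.

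If $|\mathcal K|\le2k$, a non-defective shares its pool with a defective with probability at most $1/10$. So each verdict is correct with probability at least $4/5$, independently across rounds given $\mathcal K$. Take majorities over $O(\log(n/\varepsilon))=O(\log n)$ rounds and apply a union bound. □

## E PARTICULAR TEST FUNCTIONS

Write $g=u+j$, $\Delta_{u,j}=F(j+1,g)-F(j,g)$ and $h_{u,j}=h(F(j,g),F(j+1,g))$. We use three facts.

- Always $h_{u,j}\le2\Delta_{u,j}$, and $h(0,b)\asymp b$.
- If both probabilities are bounded away from $0$ and $1$, then $h_{u,j}\asymp\Delta_{u,j}^2$.
- Always $R_x\ge R_1/x$. If $F$ is bounded away from $1$, then $R_x\asymp R_1/x$ by Lemma 1(ii).

### E.1 PROOF OF THEOREM 3

Definition 2 holds with $c'_g=(g/(g+1))^{\beta-\alpha}$ and $c_g=(1-c'_g)a_0$. We first show that $h_{u,j}\lesssim u^{-\min(\gamma,1)}$, and for this we may assume $u$ is large. Fix $\rho_0\in(0,1/4]$ with $f(2\rho_0)<1$.

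*Case $j/g\ge\rho_0$.* For $\rho\in[\rho_0,1)$ we have $y\rho^y\le1/(1-\rho)$ for all $y\ge0$. Hence
$$|f'(\rho)|\le\sum_i|a_i|\,i\alpha\,\rho^{i\alpha-1}\lesssim\frac1{1-\rho}.$$
On $[j/g,(j+1)/g]$ we have $1-\rho\ge(u-1)/g$. So $h_{u,j}\le2\Delta_{u,j}\lesssim1/u$.

*Case $j/g<\rho_0$.* Now $(j+1)/g\le2\rho_0$, and on $[0,1/2]$ the function $f$ is Lipschitz in $\rho^\alpha$. So
$$\Delta_{u,j}\lesssim\big((j+1)^\alpha-j^\alpha\big)g^{-\beta}\lesssim u^{-\min(\beta,1)}.$$
This suffices if $a_0=0$. If $a_0>0$, both probabilities lie in $[a_0,f(2\rho_0)]$, so $h_{u,j}\asymp\Delta_{u,j}^2$, which also suffices.

For large $u$ we have $\Delta_{u,0}\asymp u^{-\beta}$, and so $h_{u,0}\asymp u^{-\gamma}$. Together with $h_{1,0}>0$, this gives $R_1(v,m)\asymp v^{(1-\gamma)_+}$ for all $v$ and $m$.

If $\gamma<1$, then
$$\Psi^{\rm find}_x\asymp x2^{-\gamma x}kN^\gamma,\qquad\Psi_x^{\rm sweep}\lesssim x2^{-(1-\gamma)x}kN^\gamma .$$
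So both $\max\mathcal S$ and $\sum\mathcal S$ have order $kN^\gamma$.

If $\gamma\ge1$, then $\Psi^{\rm find}_x\asymp x2^{-x}n$. When $f(1)<1$ we also have $\Psi^{\rm sweep}_x\asymp xn$, so both $\max\mathcal S$ and $\sum\mathcal S$ have order $n\log n$.

When $\gamma\ge1$ and $f(1)=1$, Theorem 1a gives $T_{\rm ad}\gtrsim n$. For the upper bound, test each item alone until it gives a negative, and declare it defective after $O(\log n)$ consecutive positives. This errs with probability $o(1)$ and uses $O(n+k\log n)=O(n)$ tests in expectation. Markov's inequality converts this to a fixed budget. □

### E.2 PROOF OF THEOREM 4

Put $w=\min\{v,(m+1)/\tau\}$. We claim that $R_1(v,m)\asymp w^{1-\gamma}$.

Since $f$ is $\alpha$-Hölder, $h_{u,j}\lesssim u^{-\gamma}$. Moreover $h_{u,j}=0$ unless $u<(j+1)/\tau$. This proves the upper bound.

For the lower bound, take $g=4\lceil w\rceil$ and $j=\lfloor\tau g\rfloor$. The interval $[j/g,(j+2)/g]$ contains $[\tau,\tau+1/g]$. By the triangle inequality, one of its two halves has $h\gtrsim g^{-\gamma}$. That half uses between $g/4$ and $8v$ unknown items, and $O(m+1)$ spikes. Lemma 3(ii) completes the claim.

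Thus $C_1(v,m)\asymp v^\gamma+v(\tau/(m+1))^{1-\gamma}$. Using $\sum_{m<k}(m+1)^{\gamma-1}\asymp k^\gamma$ and $R_x\asymp R_1/x$,
$$\Psi_x^{\rm find}\asymp x2^{-\gamma x}kN^\gamma+x2^{-x}n(\tau/k)^{1-\gamma},\qquad\Psi_x^{\rm sweep}\asymp x2^{-(1-\gamma)x}kN^\gamma+xn(\tau/k)^{1-\gamma}.$$
Both $\max\mathcal S$ and $\sum\mathcal S$ have the stated order. The bound on $T_{\rm na}$ is Theorem 2a. □

### E.3 PROOF OF THEOREM 5

Let $f$ jump at $\tau\in(0,1)$. For large $g$ put $j=\lceil\tau g\rceil-1$. Then $\tau$ lies in the interior of $[j/g,(j+2)/g]$, so one half of this interval has $h\gtrsim1$. That half uses $u\asymp g$ unknown items and at most $g$ spikes. By Lemma 3(ii), $R_1(v,m)\gtrsim\min\{v,m+1\}$. Therefore
$$\Psi_x^{\rm find}\lesssim x(k+2^{-x}N\log k),\qquad\Psi_x^{\rm sweep}\lesssim x(2^{-x}k+N),$$
and $\sum\mathcal S\lesssim(k+N)\log n$. For $\theta\ge1/2$ this is $O(k\log n)$.

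For the lower bound, $h\le2$ gives $C_1\ge1/2$ for every test function. At the largest $x$ in Definition 6, this gives $\Psi^{\rm find}_x\gtrsim k\log n$. □
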